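# Understanding Rollout Noise in GRPO: Global Convergence without Realizability and a Training-Time Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) is usually analyzed as a noisy approximation of a normalized population gradient. We show that the finite-group algorithm succeeds where its population counterpart stalls. For log-linear policies with unit-norm features, and for an autoregressive extension, GRPO solves a prompt with an arbitrary binary verifier in polynomially many nonzero updates. Correct and incorrect responses need distinguishable features, but no linear relation between features and rewards is assumed. Unequal feature norms can trap GRPO, and one additional feature per softmax restores the guarantee. For small steps, we also determine the worst-case training time of $\sigma^\alpha$ normalization as a function of $\alpha$, group size, step size, initial pass rate, and target error, up to logarithmic and policy-class factors. Accurate groups lengthen this time, and the population update can need exponentially many steps. The proofs rest on a measure on parameter space that pairwise GRPO conserves for every verifier.

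## 1 Introduction

Reinforcement learning with verifiable rewards aims to turn a model that sometimes solves a problem into one that solves it reliably. GRPO does this by sampling $K$ responses, centering their rewards, and dividing by their standard deviation (Shao et al., 2024). There are far more responses than parameters, and the verifier is an external program that need not respect the model's features. The pass rate can therefore be an extremely irregular function of the parameters.

Anonymous (2026) studies division by $\sigma^\alpha$, where $\sigma$ is the reward standard deviation and $\alpha\in[0,2]$. That work shows that $K\sigma^2$ controls the accuracy of a group, and proves a stationarity bound for $\alpha\in\{0,1\}$. Two questions remain. Does normalized GRPO solve the prompt when the policy cannot represent the reward? If so, how do $\alpha$ and $K$ determine the time it takes? The estimation bounds do not settle whether $\alpha>1$ helps or hurts.

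We answer both questions by treating rollout noise as part of the optimizer. The contributions are as follows.

- We prove global convergence for every binary verifier and every unit-norm feature map that distinguishes correct from incorrect responses (Theorem 1). The result covers all $\alpha\in[0,2]$, with fixed or adaptive groups. Any bounded feature map qualifies after one coordinate is appended.
- We show that the pass rate is almost monotone and that a run can generate only a polylogarithmic total amount of noise (Theorem 2). This gives a last-iterate rate of $\widetilde O(1/T)$.
- We prove a training-time law with a matching lower bound (Theorems 3 and 4). If $x$ is the smaller of the initial pass rate and the target error, and $\eta$ is the step size, the worst-case number of iterations scales as
$$\mathcal T_{\alpha,K}(x):=\frac{K}{\eta^2}\max\Big\{1,\frac{(x+1/K)^\alpha}{x}\Big\}.\tag{1}$$

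## 2 Related Work

**Normalization in GRPO.** With binary rewards, GRPO ascends a transform of the pass rate (Davis & Recht, 2025). Each update is a multiple of a contrast between correct and incorrect scores (Bay & Yearick, 2026). Ge et al. (2026) give stationarity rates for exact-gradient GRPO with log-linear policies and a unique correct answer. We take the $\sigma^\alpha$ family and the doubling sampler from Anonymous (2026).

**Global convergence of policy gradients.** Tabular guarantees use a separate parameter for each state and action (Agarwal et al., 2021). For linear features, Mei et al. (2023) and Lin et al. (2025) allow real-valued rewards. They require a linear function of the features to preserve the reward order, together with conditions on feature inner products. Barzilai et al. (2026) give conditions for learning compositional tasks from a verifier. Our rewards are binary, but they may label the feature vectors arbitrarily.

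**Drift and conserved volume.** The closest precedent is Livnat et al. (2014). They show that weak selection and finite-population sampling drive a product distribution to satisfy any Boolean function, and observe that parity stalls an infinite population. Their Fourier argument uses the product structure and direct updates of probabilities. Rad et al. (2026) identify finite-group noise in GRPO with genetic drift. Volume conservation is classical for deterministic replicator dynamics (Hofbauer & Sigmund, 1998) and also holds for deterministic actor–critic dynamics (Geng et al., 2026). Our proofs borrow the forward–backward martingale idea of Lyons & Zheng (1988), the link between noise and curvature of Daneshmand et al. (2018), and the perceptron cycling theorem (Block & Levin, 1970).

## 3 Problem Setup

Fix a prompt. A response is a root-to-leaf path in a finite tree of actions. Each nonterminal prefix is assigned a *context* $c$, which determines the available actions and their probabilities:
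$$\pi_\theta(a\mid c)=\frac{\pi_{\rm ref}(a\mid c)\,e^{\theta_c\cdot\phi_c(a)}}{Z_c(\theta_c)},\qquad \theta=(\theta_c)_c\in\mathbb R^d .\tag{2}$$
Many prefixes may share a context, but no context occurs twice in one response. Each block $\theta_c$ has dimension at least one, so there are at most $d$ contexts. Let $\pi_{\min}>0$ be the smallest value of $\pi_{\rm ref}(a\mid c)$.

The main example has one context, whose actions are entire responses. This is the log-linear policy $\pi_\theta(y)\propto\pi_{\rm ref}(y)e^{\theta\cdot\phi(y)}$ over an arbitrary reference model. Actions may also be tokens, with the context recording the position and any summary of the prefix.

**Rewards and scores.** A verifier assigns each response a reward $R\in\{0,1\}$, and both values occur. Write
$$p=\Pr\nolimits_\theta(R=1),\quad q=1-p,\quad \sigma^2=pq,\quad \ell=\log(p/q),\quad u=\nabla\ell,$$
and $p_{\rm ref}=p(0)$. The score $s(y)=\nabla\log\pi_\theta(y)$ has norm at most $2\sqrt d$. Since $\mathbb E[s\mid R=1]=qu$ and $\mathbb E[s\mid R=0]=-pu$, we have $\|u\|\le4\sqrt d$. The normalized population direction is $g_\alpha=\sigma^{-\alpha}\nabla p=\sigma^{2-\alpha}u$.

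**Finite-group updates.** A *sampler* draws between $2$ and $K$ independent responses and stops according to a fixed function of the rewards seen so far. Fixed groups and capped doubling are examples. A group is *mixed* if it has $n_1\ge1$ correct and $n_0\ge1$ incorrect responses. Let $\bar s_1,\bar s_0$ be their mean scores and $\widehat\sigma^2=n_0n_1/(n_0+n_1)^2$. The normalized estimator and its update are
$$\widehat g=\widehat\sigma^{\,2-\alpha}(\bar s_1-\bar s_0),\qquad \theta_{t+1}=\theta_t+\eta\,\widehat g_t ,\tag{3}$$
with $\widehat g=0$ for other groups. Throughout, $\alpha\in[0,2]$, $\eta\in(0,1/2]$, and $\theta_0$ is uniform on the ball of radius $1/(4d)$ about the origin. In particular, $|\ell(\theta_0)-\ell(0)|\le1$.

**Assumption 1 (Unit-norm features).** *Every $\phi_c(a)$ has norm one.*

**Assumption 2 (Distinguishable responses).** *There is $\gamma>0$ with the following property. If a correct and an incorrect response first differ by taking actions $a,a'$ at context $c$, then $\|\phi_c(a)-\phi_c(a')\|\ge\gamma$.*

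Assumption 2 asks for no separating hyperplane. If distinct actions have features at least $\gamma$ apart, it holds for all verifiers simultaneously.

**Scope.** We analyze on-policy, response-level updates without clipping, a KL penalty, or length normalization. Below, $C$ denotes absolute constants and $k_0$ is a sufficiently large absolute exponent, which we have not optimized.

## 4 A Conservation Law and Global Convergence

### 4.1 A measure that does not depend on the verifier

Define $\nu(\theta):=\prod_cZ_c(\theta_c)^2$.

**Proposition 1 (Conservation law).** *Under Assumption 1, $\operatorname{div}(\nu\nabla\pi_\theta(y))=0$ for every response $y$. Hence $\operatorname{div}(\nu\nabla p)=0$. With one context and $K=2$, the measure $\nu(\theta)\,d\theta$ is exactly invariant under (3), for every verifier and step size.*

The proof is in Appendix A. The first identity is an elliptic equation, so the maximum principle excludes strict local maxima of $p$. It still allows exponentially flat plateaus. The invariance statement suggests how to cross them: a noisy process that conserves volume cannot stay long in a region of limited volume. For larger groups, invariance is only approximate, and the main work is to control the accumulated error.

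### 4.2 Global convergence without realizability

**Theorem 1 (Global convergence).** *Suppose Assumptions 1 and 2 hold. For $\varepsilon,\delta\in(0,1/2)$, let*
$$P=d+K+\frac1\gamma+\log\frac1{\pi_{\min}\varepsilon\delta\eta},$$
*and assume $\eta\le P^{-k_0}$. For every verifier and sampler, with probability at least $1-\delta$, GRPO reaches $p\ge1-\varepsilon$ within $P^{k_0}/\eta^3$ mixed groups.*

An inverse-polynomial step size meets the condition, so the number of nonzero updates is polynomial. There may be exponentially many responses, and the feature geometry enters only through $d$ and $\gamma$. The proof is in Appendices B and C.

**Corollary 1 (One extra feature suffices).** *Let $\psi_c(a)$ be any features of norm at most one that satisfy Assumption 2. Then Theorem 1 holds for the features $\phi_c(a)=\big(\psi_c(a),\sqrt{1-\|\psi_c(a)\|^2}\big)$.*

Indeed, the new features have unit norm and their distances have not decreased. This resembles the removal of local minima by one added neuron (Liang et al., 2018), but it bounds the duration of training. Some such correction is necessary, even when the norms are almost equal.

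**Proposition 2 (Unequal norms create traps).** *For each $\rho\in(2^{-1/2},1)$, there is a log-linear instance with $d=2$ and feature norms in $\{\rho,1\}$ that satisfies Assumption 2 and $\sup_\theta p=1$, and has the following property. For each sampler there is $c>0$ such that, for all small $\eta$, with probability at least $c$, the pass rate stays at most $1/2$ for $e^{c/\eta}$ mixed groups.*

## 5 Monotonicity and the Noise Budget

To count rollouts as well as updates, we must show that the pass rate does not fall along the way. This requires one more geometric quantity.

Call an action *near-maximal* at $w$ if $w\cdot\phi_c(a)\ge\max_{a'}w\cdot\phi_c(a')-1$. Consider sequences with $\|w_0\|\le1$ whose steps $w_{t+1}-w_t$ have length at most one and lie in the span of feature differences of actions near-maximal at $w_t$. The *cycling constant* $\kappa\ge1$ is the supremum of $\|w_t\|$ over all contexts and all such sequences. It depends on neither the verifier nor the reference model.

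**Proposition 3 (Cycling constant).** *Every finite feature set has $\kappa<\infty$. If each context has action set $[V]^L$ and features $L^{-1/2}(e_{a_1},\dots,e_{a_L})$, then $\kappa\le5d$. One-hot features are the case $L=1$.*

**Theorem 2 (Monotonicity and noise budget).** *Suppose Assumptions 1 and 2 hold. For $T\ge1$ and $\delta\in(0,1/2)$, let*
$$\Lambda=\log\frac{TK}{\pi_{\min}\delta\eta},\qquad P=d+K+\kappa+\frac1\gamma+\Lambda,$$
*and assume $\eta\le P^{-k_0}$. For every verifier and sampler, with probability at least $1-\delta$,*
$$\ell(\theta_t)\ge\ell(\theta_{t'})-\sqrt\eta\qquad(0\le t'\le t\le T),\tag{4}$$
$$\eta^2\sum_{t<T}\mathbb E\big[\|\widehat g_t\|^2\mid\theta_t\big]\le Cd^2(\kappa\Lambda)^3.\tag{5}$$
*On the same event,*
$$\min\{p_{\rm ref},\,1-p(\theta_T)\}\le\frac{CK^3d^2(\kappa\Lambda)^3}{\gamma^2\eta^2T}.\tag{6}$$

Both results are proved in Appendix D. The budget (5) is independent of $\alpha$ and depends only logarithmically on $K$ and $T$. A policy that keeps producing mixed groups exhausts it, so the pass rate must approach zero or one. Monotonicity selects one.

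In particular, $\widetilde O(1/p_{\rm ref}+1/\varepsilon)$ rollouts suffice, up to a polynomial in $d,K,\kappa,1/\gamma$, and $\log(1/\pi_{\min})$. Order $1/p_{\rm ref}$ rollouts are needed just to see the first success.

## 6 The Training-Time Law

We now take groups of fixed size $K$. Up to factors in $d$ and $\gamma$, a group on a plateau spends the noise budget at rate $\eta^2\omega(\sigma^2)$, where
$$\omega(\sigma^2):=\frac{\sigma^2}{K(\sigma^2+1/K)^\alpha}.\tag{7}$$
The slowest plateau between the initial and target pass rates gives (1). The proofs are in Appendix E.

**Theorem 3 (Upper bound).** *In the setting of Theorem 2, let $\varepsilon\in(0,1/2)$ and $x=\min\{p_{\rm ref},\varepsilon\}$. If*
$$T\ge C\gamma^{-4}(d\kappa\Lambda)^3\,\mathcal T_{\alpha,K}(x),$$
*then $p(\theta_T)\ge1-\varepsilon$ with probability at least $1-\delta$.*

**Theorem 4 (Lower bounds).** *The following instances have binary actions, one-hot features, and uniform reference probabilities.*

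*(a) Let $p_*,\varepsilon\in(0,1/4]$ and $x=\min\{p_*,\varepsilon\}$. For all $\alpha,K,\eta$, there is an instance with $p_{\rm ref}\ge p_*$ and $d\le C\log^2(K/(\eta x))$ on which, with probability at least $3/4$,*
$$p(\theta_t)<1-\varepsilon\quad\text{for all }t\le\mathcal T_{\alpha,K}(x)/(Cd).$$

*(b) For every even $d\ge12$, there is an instance with $p_{\rm ref}=1/2$ on which ascent along $g_\alpha$, or along $\mathbb E\widehat g$, keeps $p\le4/7$ for $2^{d/4}/(4\eta\sqrt d)$ steps.*

The instances in (a) have $\gamma=\sqrt2$ and polylogarithmic $d$ and $\kappa$. Thus the two theorems match up to polylogarithmic factors wherever the step-size condition holds.

**The effect of normalization.** At a common step size, (1) has the following orders.

| Exponent | Worst-case iterations, times $\eta^2$ | Independent of $x$ when |
|---|---|---|
| $0\le\alpha<1$ | $Kx^{\alpha-1}+K^{1-\alpha}/x$ | never |
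| $\alpha=1$ | $K+1/x$ | $Kx\ge1$ |
| $1<\alpha\le2$ | $K+K^{1-\alpha}/x$ | $K^\alpha x\ge1$ |

Standard GRPO has the smallest exponent for which training time can be independent of difficulty. Stronger normalization improves the order only when $Kx<1$, which is the regime in which groups are inaccurate. It saves a factor of up to $K^{\alpha-1}$ there. Once groups are accurate, the worst-case time grows linearly with $K$. Theorem 4(b) shows that removing the noise entirely can make it exponential.

**Several prompts.** If $N$ prompts use disjoint contexts, as in the orthogonal model of Ge et al. (2026), full-batch training splits into runs with step size $\eta/N$. A union bound then gives success on every prompt. Unrestricted sharing admits no such polynomial rollout guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, use one context per Boolean variable and one prompt per clause. Pass rates of at least $1-1/(2N)$ would produce a satisfying assignment with probability at least $1/2$.

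## 7 Conclusion

With unit-norm features, finite-group GRPO solves arbitrary binary verifiers without representing their rewards. Rollout noise carries it across plateaus, and normalization sets the speed. The analysis requires small steps. For general features, $\kappa$ may be very large, and then only our bound on the number of updates is polynomial. Removing $\kappa$ from the rollout bound remains open.

## A Proof of Proposition 1 and Moment Identities

Let $\bar\phi_c$ and $F_c$ be the mean and covariance of $\phi_c$ under $\pi_\theta(\cdot\mid c)$. Stack them into a vector $\bar\phi$ and a block-diagonal matrix $F$. Then $\nabla\log\nu=2\bar\phi$ and $\nabla^2\log\nu=2F$.

If $y$ takes action $a$ at context $c$, block $c$ of $s(y)$ is $\phi_c(a)-\bar\phi_c$, with derivative $-F_c$. Blocks of unvisited contexts vanish. Therefore
$$-F\preceq\nabla s\preceq0,\qquad(\nabla s)s=-Fs.\tag{8}$$

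*Proof of Proposition 1.* Because no context repeats,
$$\frac{\operatorname{div}(\nu\nabla\pi_\theta(y))}{\nu\pi_\theta(y)}=\sum_{(c,a)\in y}\Big(\|\phi_c(a)-\bar\phi_c\|^2-\operatorname{tr}F_c+2\bar\phi_c\cdot(\phi_c(a)-\bar\phi_c)\Big).$$
Each summand equals $\|\phi_c(a)\|^2-\mathbb E\|\phi_c\|^2=0$.

With one context and $K=2$, the pair $(y,y')$ translates $\theta$ by a fixed multiple of $\phi(y)-\phi(y')$. This vector is orthogonal to $\phi(y)+\phi(y')$. The translation therefore preserves
$$\nu(\theta)\pi_\theta(y)\pi_\theta(y')\,d\theta=\pi_{\rm ref}(y)\pi_{\rm ref}(y')e^{\theta\cdot(\phi(y)+\phi(y'))}d\theta.$$
Summing over pairs proves invariance. ∎

**Polynomial bounds.** Let $P$ be the parameter of Theorem 1 or Theorem 2. We write $a\lesssim b$, or $a=\mathcal O(b)$, if $\|a\|\le P^Cb$. These exponents do not depend on $k_0$ or on the exponent $k$ chosen later. We choose $k_0$ last.

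A smooth function is *tame* if it and its derivatives of each fixed order are $\mathcal O(1)$, uniformly in $\theta$. A positive function $f$ is *log-tame* if $\nabla\log f$ is tame. By the chain rule, this is equivalent to $\nabla^jf=\mathcal O(f)$ for each fixed $j$.

Products and quotients of polynomially many log-tame functions are log-tame. By the second characterization, so is a sum of *any number* of uniformly log-tame functions. Likewise, an average of uniformly tame functions under uniformly log-tame probabilities is tame. Starting from $e^{\theta_c\cdot\phi_c(a)}$, we find that $Z_c,\nu,\pi_\theta(y),p,q$ are log-tame and that $s,u,F$ are tame. No bound depends on the number of responses.

**The chain of mixed groups.** Deleting the iterations with homogeneous groups gives a Markov chain
$$\vartheta_0=\theta_0,\qquad\vartheta_{t+1}=\vartheta_t+\eta v_t,\qquad v_t=v(\vartheta_t,G_t),\qquad G_t\sim Q_{\vartheta_t}.$$
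Here $v(\theta,G)$ is the estimator in (3), so $\|v\|\le4\sqrt d$. The law $Q_\theta(G)\propto\prod_{y\in G}\pi_\theta(y)$ is supported on the ordered mixed groups at which the sampler stops. It is log-tame. Define
$$\beta=\mathbb E_Q\widehat\sigma^{2-\alpha},\qquad b=\mathbb E_Qv,\qquad S=\mathbb E_Qvv^\top,\qquad\mu=\nu pq/\beta,$$
$$M_i=\mathbb E[ss^\top\mid R=i],\qquad M=M_0+M_1,\qquad X=\frac{\nabla^2p}{pq}=\nabla u+(q-p)uu^\top.$$
Every mixed group has $\widehat\sigma^{2-\alpha}\in[1/(2K),1]$, so $\beta$ lies in the same interval. The density $\mu$ is log-tame, and the other quantities are tame.

**Lemma 1 (Moment identities).**

1. *$b=\beta u$ and $\operatorname{div}(\mu b)=0$.*
2. *$S\succeq M/(4K^3)$ and $\operatorname{tr}M\ge\gamma^2/2$.*
3. *$\operatorname{div}(\mu S)=\mu Au$ for a tame matrix $A$.*
4. *$\|X\|^3\lesssim\operatorname{tr}(XSX)+\|u\|$.*
5. *$\nabla^2\log(\nu pq)\succeq M-uu^\top$.*

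*Proof.* Stopping depends only on rewards. Given the reward sequence, the responses are therefore independent, with their class-conditional laws. The conditional mean of $v$ is $\widehat\sigma^{2-\alpha}u$. Thus $\mu b=\nu\nabla p$, and Proposition 1 gives part 1.

The conditional second moment of $v$ is
$$\widehat\sigma^{4-2\alpha}\Big[\frac{M_1}{n_1}+\frac{M_0}{n_0}+\Big(1-\frac{q^2}{n_1}-\frac{p^2}{n_0}\Big)uu^\top\Big].\tag{9}$$
Hence $S=a_1M_1+a_0M_0+a_2uu^\top$, with $a_0,a_1\ge1/(4K^3)$ and $a_2\ge0$. The scores of a correct and an incorrect response differ by at least $\gamma$ in the block where the responses first differ. Their squared norms therefore sum to at least $\gamma^2/2$. This proves part 2.

The coefficients $a_i$ and $\beta$ depend only on $\ell$. They are tame functions of $\ell$, by the same closure rules. Their gradients are thus tame multiples of $u$. Proposition 1 and (8) give $\operatorname{div}(\nu\pi_\theta ss^\top)=-\nu F\nabla\pi_\theta$. Summing over correct responses gives $\operatorname{div}(\nu pM_1)=-\nu F\nabla p$. Consequently,
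$$\operatorname{div}(\mu a_1M_1)=\mu a_1\big[M_1\nabla\log(qa_1/\beta)-qFu\big].$$
The $M_0$ term is symmetric. Part 1 also gives $\operatorname{div}(\mu a_2uu^\top)=\mu\beta\,[\nabla(a_2u/\beta)]\,u$. This proves part 3.

We have $qX=M_1+\mathbb E[\nabla s\mid R=1]\preceq M_1$, and similarly $-pX\preceq M_0$. Proposition 1 gives $\operatorname{tr}X=-2\bar\phi\cdot u$. Suppose $q\ge1/2$, and put $\lambda=\max\{0,\lambda_{\max}(X)\}$. If $\lambda>0$, its unit eigenvector $z$ satisfies $z^\top Mz\ge\lambda/2$. Hence $\operatorname{tr}(XSX)\ge\lambda^3/(8K^3)$. Since $\|X\|\le d\lambda+|\operatorname{tr}X|$, part 4 follows. For $p\ge1/2$, apply the argument to $-X$.

Finally, (8) gives $\nabla^2\log p\succeq M_1-F-q^2uu^\top$ and $\nabla^2\log q\succeq M_0-F-p^2uu^\top$. Adding these to $\nabla^2\log\nu=2F$ proves part 5. ∎

## B Time Reversal

### B.1 The backward kernel

Since $\|\nabla v\|\le2$, the map $\theta\mapsto\theta'=\theta+\eta v(\theta,G)$ is a diffeomorphism for small $\eta$. With $\theta$ denoting the preimage of $\theta'$ under this map, set
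$$W(\theta',G)=\frac{\mu(\theta)Q_\theta(G)}{\mu(\theta')\det(I+\eta\nabla v(\theta,G))},$$
$$D(\theta')=\sum_GW(\theta',G),\qquad\tilde b(\theta')=\sum_G\frac{W(\theta',G)}{D(\theta')}\,v(\theta,G).$$
The measure $\mu\,d\theta$ would be invariant if $D$ were identically one.

**Lemma 2 (Approximate invariance).** *Uniformly in the parameter,*
$$|\log D|\lesssim\eta^2(\|u\|+\|X\|)+\eta^3,\qquad\tilde b=b+\mathcal O(\eta\|u\|+\eta^2).$$

*Proof.* Fix $G$. Let $f=\mu Q(G)h$, where $h$ is $1$ or a coordinate of $v$. Its pushforward density is $f_\eta(\theta')=f(\theta)/\det(I+\eta\nabla v(\theta))$.

Implicit differentiation shows that the first three $\eta$-derivatives of the preimage $\theta$ are $\mathcal O(1)$. For small $\eta$, the determinant and the ratio of the values of $\mu Q(G)$ at $\theta$ and $\theta'$ lie in $[1/2,2]$. The first three $\eta$-derivatives of $f_\eta(\theta')$ are therefore $\mathcal O(\mu(\theta')Q_{\theta'}(G))$.

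To identify the Taylor coefficients, differentiate $\int\psi f_\eta=\int\psi(\theta+\eta v)f\,d\theta$ at $\eta=0$, for smooth compactly supported $\psi$, and integrate by parts. This gives
$$f_\eta=f-\eta\operatorname{div}(fv)+\tfrac{\eta^2}2\operatorname{div}\operatorname{div}(fvv^\top)+\mathcal O(\eta^3\mu Q(G)).$$
Sum over $G$ and use parts 1 and 3 of Lemma 1:
$$D=1+\frac{\eta^2}{2\mu}\operatorname{div}(\mu Au)+\mathcal O(\eta^3),\qquad D\tilde b=b-\eta Au+\mathcal O(\eta^2).$$
The claims follow because $\nabla u=X+\mathcal O(\|u\|)$. ∎

### B.2 Concentration in both directions of time

Fix a radius $r$ and an integer horizon $n$, both in $[1,\eta^{-4}]$. A subscript $t$ now denotes evaluation at $\vartheta_t$. Define
$$\tau=\eta^2n,\qquad\zeta=\max\{j\le n:\|\vartheta_t\|\le r\text{ for all }t\le j\},$$
$$\mathcal H=C\Big(\sqrt d\,r+d\log\frac1{\eta\delta}\Big),\qquad\mathcal D=\sum_{t=1}^{\zeta}|\log D_t|.$$

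**Lemma 3 (Forward and backward concentration).** *Fix a measurable vector field $f$ and $\lambda>0$ with $8\lambda\sqrt d\sup\|f\|\le1$. With probability at least $1-\delta/10$, the following hold for sums over $i\le t<j$, simultaneously for all $0\le i\le j\le\zeta$:*
$$\Big|\sum f_t\cdot(v_t-b_t)\Big|\le\lambda\sum(f_t\cdot v_t)^2+\frac{\mathcal H}\lambda,\tag{10}$$
$$\Big|\sum f_{t+1}\cdot(v_t-\tilde b_{t+1})\Big|\le\lambda\sum(f_{t+1}\cdot v_t)^2+\frac{\mathcal H+\mathcal D}\lambda.\tag{11}$$

*Proof.* A random variable $\xi$ with $|\xi|\le1/2$ satisfies $e^{\xi-\xi^2}\le1+\xi$. Hence
$$\mathbb Ee^{\xi-\xi^2-\mathbb E\xi}\le1.\tag{12}$$
Apply this conditionally with $\xi=\pm\lambda f_t\cdot v_t$. Markov's inequality and a union bound over $i,j$ and the sign give (10).

For (11), let $\rho_0$ be the initial density. Suppose functions $\chi_t$ satisfy $\sum_GW(\theta',G)e^{\chi_t(\theta',G)}\le1$ for all $\theta'$. We claim that, for every $\psi\ge0$,
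$$\mathbb E\Big[\psi(\vartheta_j)\exp\sum_{t<j}\chi_t(\vartheta_{t+1},G_t)\Big]\le\sup\frac{\rho_0}\mu\int\psi\mu .\tag{13}$$
This is immediate for $j=0$. For the inductive step, apply the claim at $j$ to
$$\psi^-(\theta)=\sum_GQ_\theta(G)e^{\chi_j(\theta',G)}\psi(\theta').$$
A change of variables gives $\int\psi^-\mu=\int\psi\mu\sum_GWe^{\chi_j}\le\int\psi\mu$, as required.

Take $\psi$ to be the indicator of the ball of radius $r$. Since $\log(\nu pq)$ is $6\sqrt d$-Lipschitz, the right side of (13) is at most $2K(4dr)^de^{12\sqrt d\,r}$. With $\xi=\pm\lambda f(\theta')\cdot v$, choose
$$\chi_t=-\log D(\theta')+\mathbf 1\{t\ge i\}\big(\xi-\xi^2\mp\lambda f(\theta')\cdot\tilde b(\theta')\big).$$
This is admissible by (12) under the probability weights $W/D$. The event $j\le\zeta$ implies $\psi(\vartheta_j)=1$. Markov's inequality and a union bound now give (11), provided the constant in $\mathcal H$ is large enough. ∎

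We also use the maximal Azuma–Hoeffding inequality in the following form. If $\tau\ge1$ and adapted increments are $\mathcal O(1)$, then with probability at least $1-\delta/10$ all their partial sums up to time $n$ are within $\mathcal O(\sqrt n)=\mathcal O(\eta n)$ of the sums of their conditional means.

### B.3 Estimates along a trajectory

**Lemma 4 (Pathwise estimates).** *Suppose $\mathcal H\le\tau$. With probability at least $1-3\delta/10$, the following statements hold.*

*(a) For all $i\le j\le\zeta$,*
$$\ell_j-\ell_i\ge\frac\eta{8K}\sum_{i\le t<j}\|u_t\|^2-\mathcal O(\eta\tau).\tag{14}$$

*(b) If $\ell_\zeta-\ell_0\le P^4$, then $\sum_{t\le\zeta}\|u_t\|^2\lesssim\eta n$ and $\mathcal D\lesssim\eta^{1/6}\tau$. In that case, any $f=\mathcal O(1)$ and $\lambda$ satisfying (10) and (11) also satisfy*
$$\sum_{t<\zeta}(f_{t+1}-f_t)\cdot v_t\le\lambda\sum_{t<\zeta}\big[(f_t\cdot v_t)^2+(f_{t+1}\cdot v_t)^2\big]+\frac{2\mathcal H+\mathcal D}\lambda+\mathcal O(\eta^{3/2}n).\tag{15}$$

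*Proof.* Lemma 2 gives the preliminary bound $\mathcal D\lesssim\tau$. Apply Lemma 3 with $f=u$ and $\lambda=1/(64Kd)$. Then $\lambda(u\cdot v)^2\le\|u\|^2/(4K)$. Moreover, for small $\eta$,
$$u\cdot b\ge\frac{\|u\|^2}{2K},\qquad u\cdot\tilde b\ge\frac{\|u\|^2}{4K}-\mathcal O(\eta^2).$$
Consequently,
$$\sum u_t\cdot v_t\ge\frac1{4K}\sum\|u_t\|^2-\mathcal O(\tau),\qquad\sum u_{t+1}\cdot v_t\ge-\mathcal O(\tau).$$
The trapezoidal rule gives $\ell_{t+1}-\ell_t=\frac\eta2(u_t+u_{t+1})\cdot v_t+\mathcal O(\eta^3)$. Summing proves (14).

Now assume $\ell_\zeta-\ell_0\le P^4$. Since $\tau\ge1$, (14) and Cauchy–Schwarz give
$$\sum_{t\le\zeta}\|u_t\|^2\lesssim\eta^{-1}+\tau\lesssim\eta n,\qquad\sum_{t\le\zeta}\|u_t\|\lesssim\sqrt\eta\,n.\tag{16}$$
To obtain (15), combine (10) and (11). The remaining sum telescopes up to the error in Lemma 2:
$$\sum_{t<\zeta}(f_{t+1}\cdot\tilde b_{t+1}-f_t\cdot b_t)=\mathcal O\Big(1+\eta\sum_{t\le\zeta}\|u_t\|+\eta^2n\Big)=\mathcal O(\eta^{3/2}n).$$

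It remains to improve the bound on $\mathcal D$. Apply Lemma 3 and (15) with $f=Xu$ and $\lambda=\sqrt\eta$. By (16) and the preliminary bound, the right side of (15) is $\mathcal O(\eta^{3/2}n)$. On the left, Taylor's theorem gives
$$(f_{t+1}-f_t)\cdot v_t=\eta\|X_tv_t\|^2+\mathcal O(\eta\|u_t\|+\eta^2).$$
Hence $\sum_{t<\zeta}\|X_tv_t\|^2\lesssim\sqrt\eta\,n$. Azuma's inequality gives the same bound for $\sum_{t<\zeta}\operatorname{tr}(X_tS_tX_t)$. Part 4 of Lemma 1 and Hölder's inequality yield $\sum_{t\le\zeta}\|X_t\|\lesssim\eta^{1/6}n$. Lemma 2 now gives $\mathcal D\lesssim\eta^{1/6}\tau$. ∎

Each of the next two theorem proofs discards at most ten events of probability $\delta/10$, including those in Lemma 4.

## C Proofs for Global Convergence

### C.1 Proof of Theorem 1

Take $n=\lceil P^k/\eta^3\rceil$, where $k$ is a large absolute constant and $k_0$ is much larger than $k$. Then $n\le\eta^{-4}$. Suppose that $q_t>\varepsilon$ for all $t\le n$. We derive a contradiction outside the discarded events.

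**The parameter grows slowly.** Put $H=d\log(1/\pi_{\min})$. From (2),
$$\theta\cdot s(y)=\log\frac{\pi_\theta(y)}{\pi_{\rm ref}(y)}-\sum_{c\in y}\mathrm{KL}\big(\pi_\theta(\cdot\mid c)\,\|\,\pi_{\rm ref}(\cdot\mid c)\big).$$
The sum lies in $[0,H]$. Thus $\theta\cdot s(y)\le H$ and $-\theta\cdot s(y)\le H+\log(\pi_{\rm ref}(y)/\pi_\theta(y))$.

Also, $\mathbb E[\pi_{\rm ref}/\pi_\theta\mid R=0]\le1/q$. By Markov's inequality, with probability at least $1-\delta/10$, every step $t<n$ with $q_t>\varepsilon$ satisfies
$$\vartheta_t\cdot v_t\le H':=2H+\log\frac{10Kn}{\varepsilon\delta}\lesssim1.$$
Choose $r^2=1+\eta n(2H'+16d)$. Summing the increments of $\|\vartheta_t\|^2$ shows that $\zeta=n$. This radius gives
$$\mathcal H\lesssim\sqrt{\tau/\eta}.\tag{17}$$
For large $k$, we therefore have $\mathcal H\le\tau$. Moreover, $p_{\rm ref}\ge e^{-H}$, so $\ell_n-\ell_0\le\log(1/\varepsilon)+H+1\le P^4$. Lemma 4(b) applies.

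**The available volume is too small.** Take
$$f=\nabla\log(\nu pq),\qquad\varsigma=\frac{\gamma^4}{16K^3d},\qquad\lambda=\frac{\eta\varsigma}{2304d^2}.$$
Part 2 of Lemma 1 gives $\operatorname{tr}(MS)\ge\operatorname{tr}(M^2)/(4K^3)\ge\varsigma$. Part 5, Taylor's theorem, (16), and Azuma's inequality then give
$$\sum_{t<n}(f_{t+1}-f_t)\cdot v_t\ge\eta\varsigma n-\mathcal O(\eta^2n).$$
Since $\|f\|\le6\sqrt d$, the first term on the right of (15) is at most $\eta\varsigma n/2$. Therefore
$$\frac{\eta\varsigma n}2\le\frac{2\mathcal H+\mathcal D}\lambda+\mathcal O(\eta^{3/2}n).$$
It follows that $\tau\lesssim\mathcal H+\eta^{1/6}\tau$, and hence $\tau\lesssim\mathcal H$. By (17), $\eta\tau\lesssim1$, with an exponent independent of $k$. This contradicts $\eta\tau\ge P^k$ for large $k$. ∎

### C.2 Proof of Proposition 2

Use a uniform reference on eight responses. The correct features are $\pm\rho e_1,\pm\rho e_2$, and the incorrect features are $(\pm1,\pm1)/\sqrt2$. Since $\rho>2^{-1/2}$, we have $p(te_1)\to1$ as $t\to\infty$. Near the origin, the analytic function $\ell$ has expansion
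$$\ell(\theta)=-\tfrac14(1-\rho^2)\|\theta\|^2+O(\|\theta\|^4).$$
On a small ball of radius $r_1$, therefore, $p\le1/2$ and $\theta\cdot u\le-\frac14(1-\rho^2)\|\theta\|^2$.

On the annulus $r_1/2\le\|\theta\|\le r_1$, the increments of $\|\vartheta_t\|^2/\eta$ are bounded. For small $\eta$, their means are below a negative constant. By Hoeffding's lemma, $\exp(\lambda\|\vartheta_t\|^2/\eta)$ is a supermartingale there, for some $\lambda>0$ independent of $\eta$.

For small $\eta$, an excursion from the inner ball begins with $\|\vartheta_t\|^2\le r_1^2/2$. It reaches radius $r_1$ with probability at most $e^{-\lambda r_1^2/(2\eta)}$. The initialization lies in the inner ball with positive probability, and a union bound over excursions finishes the proof. ∎

## D Proofs for the Noise Budget

### D.1 Proof of Proposition 3

Fix a context and one of the sequences defining $\kappa$. Call a feature difference $z$ *available* at step $t$ if $|z\cdot w_t|\le1$. Every step lies in the span of its available differences. By finiteness, there is $\chi\ge1$ such that $\|w\|\le\chi\max_i|z_i\cdot w|$ whenever the differences $z_i$ are linearly independent and $w$ lies in their span.

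Define the rank of an interval of steps as the dimension spanned by all differences available during it. We show that an interval of rank at most $j$ has diameter at most $\kappa_j$, where
$$\kappa_0=0,\qquad\kappa_j=2\chi(3+2\kappa_{j-1}).$$
Suppose the span $E$ has dimension $j\ge1$, and let $w_t$ be any point of the interval. Grow a subinterval from $t$, one step at a time, until its rank first equals $j$. By induction, its diameter is at most $\kappa_{j-1}+1$. Thus $E$ has a basis of differences with $|z_i\cdot w_t|\le3+2\kappa_{j-1}$. The projection of $w_t$ onto $E$ has norm at most $\kappa_j/2$. All steps lie in $E$, so the diameter bound follows. Hence $\kappa\le1+\kappa_d$.

For the indicator features, each step preserves the mean of every block of $V$ coordinates. A coordinate changes only when it is within $\sqrt L$ of its block maximum. It therefore never falls more than $\sqrt L+1$ below its block mean. Each centered block has $\ell_1$ norm at most $2V(\sqrt L+1)$. Thus $\|w_t\|\le1+4VL\le5d$. ∎

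### D.2 Proof of Theorem 2

**The iterates stay in a small ball.** Call an action *active* if $\theta_c\cdot\phi_c(a)$ is within $\Lambda$ of its maximum. At each context, the inactive actions have total probability at most $\xi=e^{-\Lambda}/\pi_{\min}=\delta\eta/(TK)$. With probability at least $1-\delta/10$, every action sampled in the first $T$ iterations is active.

On that event, block $c$ of $\widehat g_t$ is a combination of vectors $\phi_c(a)-\bar\phi_c$ with active $a$. The absolute values of its coefficients sum to at most two. Replacing $\bar\phi_c$ by its mean conditional on the active actions changes the block by at most $4\xi$. The modified block lies in the span of active feature differences.

Let $w_t$ be the sequence obtained by adding the modified steps to $\theta_{0,c}$. Then $\|w_t-\theta_{t,c}\|\le4\eta\xi T\le1$. The sequence $w_t/(\Lambda+2)$ satisfies the conditions defining $\kappa$. Hence
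$$\max_{t\le T}\|\theta_t\|\le\sqrt d\,(\kappa(\Lambda+2)+1)\le r:=4\sqrt d\,\kappa\Lambda.\tag{18}$$

**The noise inside this ball is bounded.** Take $n=\lceil P^k/\eta^2\rceil$, with $k$ large and $k_0$ much larger. Then $\mathcal H\le Cd\kappa\Lambda\le\tau$ and $\ell_\zeta-\ell_0\le8\sqrt d\,r\le P^4$. Lemma 4(b) applies.

Use (15) with $f(\theta)=\theta\mathbf 1\{\|\theta\|\le r\}$ and $\lambda=\eta/(4r^2)$. Its left side equals $\eta\sum_{t<\zeta}\|v_t\|^2$, and its first right-hand term is at most half of this. Therefore
$$\eta^2\sum_{t<\zeta}\|v_t\|^2\le16r^2\mathcal H+\mathcal O(\eta^{1/6}\tau)\le Cd^2(\kappa\Lambda)^3.\tag{19}$$

Part 2 of Lemma 1 gives $\operatorname{tr}S\ge\gamma^2/(8K^3)$. If $\zeta=n$, Azuma's inequality and (19) would imply $\tau\lesssim1$, which is false for large $k$. Thus $\zeta<n$, and $\vartheta_{\zeta+1}$ lies outside the ball. By (18), the first $T$ iterations contain at most $\zeta$ mixed groups.

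**Conclusions.** Inequality (4) now follows from (14), because $\mathcal O(\eta\tau)\le\sqrt\eta$. Also, (19) bounds $\eta^2\sum_{t<T}\|\widehat g_t\|^2$.

For $z\in[0,1]$ we have $e^{-z}\le1-z/2$. Applying this to $z=\|\widehat g_t\|^2/(16d)$ and using Markov's inequality gives, with probability at least $1-\delta/10$,
$$\sum_{t<T}\mathbb E[\|\widehat g_t\|^2\mid\theta_t]\le2\sum_{t<T}\|\widehat g_t\|^2+32d\log(10/\delta).$$
This proves (5).

Finally, (4) gives $p(\theta_t)\ge p_{\rm ref}/e^2$ and $q(\theta_t)\ge q(\theta_T)/e$. Hence
$$\sigma^2(\theta_t)\ge\tfrac1{15}\min\{p_{\rm ref},q(\theta_T)\}\qquad(t\le T).\tag{20}$$
A group is mixed with probability at least $2\sigma^2$, so $\mathbb E\|\widehat g\|^2\ge\sigma^2\gamma^2/(4K^3)$. Substitution into (5) proves (6). ∎

## E Proofs for the Training-Time Law

**Lemma 5 (Noise of a fixed group).** *For groups of size $K$,*
$$2^{-17}\frac{\gamma^4}d\,\omega(\sigma^2)\le\mathbb E\|\widehat g\|^2\le\|u\|^2+64d\,\omega(\sigma^2).$$

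*Proof.* Put $z=\sigma^2+1/K$, and assume by symmetry that $p\le1/2$. Let $\mathbb E'$ denote expectation when $n_1-1\sim\mathrm{Binomial}(K-2,p)$ and $n_0=K-n_1$. The binomial formula gives, for any function $h$,
$$\mathbb E[\widehat\sigma^2h(n_1);\text{ mixed}]=(1-1/K)\,\sigma^2\,\mathbb E'h(n_1).\tag{21}$$

For the upper bound,
$$\mathbb E'n_1^{-2}\le2\,\mathbb E'\frac1{n_1(n_1+1)}\le\frac2{K(K-1)p^2}\le\frac4{K^2p^2},$$
and similarly for $n_0$. Thus $\widehat\sigma^{-2}=K/n_1+K/n_0$ has $L^2$ norm at most $2\min\{\sigma^{-2},K\}\le4/z$ under $\mathbb E'$. It follows that $\mathbb E'\widehat\sigma^{-2\alpha}\le16z^{-\alpha}$. Now take the trace in (9), and use $\operatorname{tr}M_i\le4d$, $1/n_1+1/n_0=1/(K\widehat\sigma^2)$, and (21).

For the lower bound, fix a correct response $y$. An incorrect response must leave its path through an action whose feature is at least $\gamma$ away. By Markov's inequality,
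$$\gamma^2q\le\sum_{(c,a)\in y}\mathbb E_{a'\sim\pi_\theta(\cdot\mid c)}\|\phi_c(a')-\phi_c(a)\|^2=2\sum_{(c,a)\in y}\phi_c(a)\cdot(\phi_c(a)-\bar\phi_c)\le2\sqrt d\,\|s(y)\|.$$
Hence $\operatorname{tr}M_1\ge\gamma^4q^2/(4d)$, and symmetrically $\operatorname{tr}M_0\ge\gamma^4p^2/(4d)$. Set $Y=(q^2n_0+p^2n_1)/K\in[0,1]$. Equations (9) and (21) give
$$\mathbb E\|\widehat g\|^2\ge\frac{\gamma^4\sigma^2}{8dK}\,\mathbb E'[Y\widehat\sigma^{-2\alpha}].$$
We have $\mathbb E'Y\ge1/8$ and $\mathbb E'\widehat\sigma^2\le p+1/K\le2z$. The event $\widehat\sigma^2>32z$ therefore has probability at most $1/16$. Thus $\mathbb E'[Y\widehat\sigma^{-2\alpha}]\ge(32z)^{-\alpha}/16\ge2^{-14}z^{-\alpha}$. ∎

### E.1 Proof of Theorem 3

Work on the event of Theorem 2, and suppose $q(\theta_T)>\varepsilon$. By (20), $\sigma^2(\theta_t)\in[x/15,1/4]$ for all $t\le T$. The function $\log\omega$ is concave in $\log\sigma^2$, so its minimum on this interval occurs at an endpoint. Evaluating the endpoints gives
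$$\omega(\sigma^2(\theta_t))\ge\frac1{15\eta^2\mathcal T_{\alpha,K}(x)}.$$
Lemma 5 and (5) imply $T\le C\gamma^{-4}(d\kappa\Lambda)^3\mathcal T_{\alpha,K}(x)$. This contradicts the hypothesis when its constant is large enough. ∎

### E.2 Proof of Theorem 4

Let a response consist of $B$ blocks of $m$ bits, where $B2^{-m/2}\le1/8$. Each position is its own context, so $d=2Bm$. The verifier accepts when every block has even parity. With $z_i=\tanh((\theta_{i,0}-\theta_{i,1})/2)$,
$$p=2^{-B}\prod_{\text{blocks }I}\Big(1+\prod_{i\in I}z_i\Big).$$
On the unit ball, $|z_i|\le2^{-1/2}$ and $\|\nabla z_i\|\le2^{-1/2}$. Consequently,
$$\tfrac78\le2^Bp\le\tfrac87,\qquad\|u\|=\frac{\|\nabla\log p\|}q\le\xi:=3\sqrt d\,2^{-m/2}.\tag{22}$$
Complementing the verifier exchanges $p$ and $q$ and preserves $\|u\|$.

For part (b), take $B=1$ and $m=d/2$. Both $g_\alpha$ and $\mathbb E\widehat g$ have norm at most $\|u\|$. Since $\|\theta_0\|\le1/4$, the iterates stay in the unit ball for $3/(4\eta\xi)$ steps. This is the claimed bound.

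For part (a), write $\mathcal T=\mathcal T_{\alpha,K}(x)$. If the first term attains the maximum in (1), take $B=1$. Otherwise choose $B$ with $2x\le2^{-B}<4x$, and complement the verifier if $x=\varepsilon$. In every case $p_{\rm ref}\ge p_*$. By (7) and (22), throughout the unit ball,
$$p<1-\varepsilon,\qquad\omega(\sigma^2)\le\frac C{\eta^2\mathcal T}.$$

Since $\mathcal T\le K/(\eta^2x)$, choosing $m=\lceil C\log(K/(\eta x))\rceil$ ensures both $B2^{-m/2}\le1/8$ and $\eta\xi\le1/\mathcal T$. It also gives the stated bound on $d$. By Lemma 5, while $\|\theta_t\|\le1$, the expected increase of $\|\theta_t\|^2$ is at most
$$2\eta\xi+\eta^2\big(\xi^2+64d\,\omega(\sigma^2)\big)\le Cd/\mathcal T.$$
Stop the process when it leaves the unit ball. Markov's inequality bounds the probability of leaving by time $T$ by $1/16+CdT/\mathcal T$. This is at most $1/4$ for $T\le\mathcal T/(C'd)$, with $C'$ a sufficiently large absolute constant. ∎
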